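# DFP and BFGS with an Interpolation Step Converge Superlinearly from Most Initial Data Near Every Nondegenerate Critical Point of an Analytic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of the DFP and BFGS updates rests on positive definiteness, which the Hessian of a Lagrangian lacks. We show that for most initial data no definiteness is needed. Let $z_*$ be a nondegenerate critical point, of any inertia, of a nonquadratic real analytic function of $d\ge2$ variables. Use either update without safeguards, and take the step length from one parabolic interpolation. For almost every symmetric initial matrix, the starting points that give convergence to $z_*$ with Q-order exactly $\tau>1$ have density one at $z_*$. Here $\tau^d=\tau^{d-1}+q$, and $q+2$ is the degree of the first nonzero Taylor term after the quadratic one. From these points the matrices converge to the Hessian. The same holds for exact line searches, provided that Taylor term is not a multiple of a power of the quadratic term. Applied to the Lagrangian of an analytic equality constrained problem, the result gives 1-step Q-superlinear convergence from most initial data near any nonsingular Kuhn–Tucker point, with one gradient evaluation per iteration.

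**Key words:** Constrained Optimization, Saddle Points, Quasi-Newton Methods, Indefinite Hessian, Order of Convergence.

## 1. INTRODUCTION

Our starting point is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. A regular solution and its multiplier form a critical point of the Lagrangian $l(x,\lambda)=f(x)+g(x)^T\lambda$. The Hessian of $l$ in $x$ need not be positive definite off the tangent space of the constraints. Its Hessian in $(x,\lambda)$ is always indefinite.

We therefore consider the general problem of finding a critical point $z_*$ of a function $\varphi$ of $d\ge2$ variables, under the following assumptions.

**A1.** The function $\varphi$ is real analytic near $z_*$, and $\nabla\varphi(z_*)=0$.

**A2.** The matrix $A=\nabla^2\varphi(z_*)$ is nonsingular.

The method is the classical one. Fix $\theta\in[0,1]$, a point $z_0$ and a symmetric matrix $B_0$.

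For $k=0,1,2,\dots$

$$B_kp_k=-\nabla\varphi(z_k) \tag{1.2.a}$$
$$s_k=\alpha_kp_k,\qquad z_{k+1}=z_k+s_k \tag{1.2.b}$$
$$y_k=\nabla\varphi(z_{k+1})-\nabla\varphi(z_k) \tag{1.2.c}$$
$$B_{k+1}=(1-\theta)\,\mathrm{DFP}(B_k,s_k,y_k)+\theta\,\mathrm{BFGS}(B_k,s_k,y_k), \tag{1.2.d}$$

where

$$\mathrm{DFP}=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts},\qquad \mathrm{BFGS}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.$$

The step length follows one of two rules.

**Rule P** (parabolic interpolation):
$$\alpha_k=\frac{-\nabla\varphi(z_k)^Tp_k}{2\,[\varphi(z_k+p_k)-\varphi(z_k)-\nabla\varphi(z_k)^Tp_k]}.$$

**Rule E** (exact search): $\alpha_k$ is the stationary point of $\alpha\mapsto\varphi(z_k+\alpha p_k)$ of least modulus.

Neither $\alpha_k$ nor $y_k^Ts_k$ is required to be positive. Rule P uses one gradient and two function values per iteration.

If $\varphi$ is not quadratic, let $h$ be its first nonzero homogeneous Taylor term at $z_*$ of degree above two, and let $q+2$ be that degree. Let $\tau>1$ be the positive root of

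$$\tau^d=\tau^{d-1}+q. \tag{1.3}$$

Under Rule E only, we also make the following assumption, which is automatic when $q$ is odd.

**A3.** The polynomial $h(z)$ is not a constant multiple of a power of $z^TAz$.

We prove that for almost every $B_0$, the iteration converges with Q-order $\tau$ from a set of starting points of density one at $z_*$. The matrix $B_0$ need not be close to $A$ or have its inertia.

The local theory of Broyden, Dennis and Moré [2] for DFP and BFGS assumes that $A$ is positive definite. Work on (1.1) has mostly aimed to restore that property. Powell [14] modifies $y_k$, and Coleman and Conn [4] update a projected matrix. Fontecilla [5] shows that positive definiteness on a subspace suffices if the updates are made along that subspace, at the cost of an extra gradient. He also points to experiments in which the unmodified formulas worked without a positive definite Hessian. That observation led us to ask whether the formulas need any definiteness.

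Existing theories for saddle points change either the formula or the matrix being approximated. Examples are the PSB update [2], the update of Asl, Lu and Yang [1], the methods of Li and Fukushima [8] and of Liu and Luo [10] for the squared Hessian, and the online learning method of Jiang and Mokhtari [7] for monotone problems. For indefinite quadratics, conjugate directions and their possible breakdown were studied by Luenberger [11]. We know of no published convergence theorem for (1.2) at a general saddle point of a nonquadratic function.

For positive definite $A$ and exact searches, Powell [13] proved superlinear convergence and Burmeister [3] proved $d$-step quadratic convergence. Schuller [17] and Ritter [16] obtained orders given by equations like (1.3) with $q=1$; see also [15]. They need an extra hypothesis on the iterates, essentially uniform linear independence of the steps. Without such a hypothesis the Q-order can be one, as Liu, Li and Wen [9] show for a smooth strongly convex function. Our theorem assumes nothing about the iterates, and it gives the typical order in the definite case too.

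Two ideas are borrowed. Measuring the error in an old secant equation by the size of the old step is in the spirit of [16, 17]. Discarding a small set of parameters at each step is a standard device in dynamics; see Jakobson [6].

In Section 2 we describe a regime in which the steps cycle through an $A$-conjugate basis, so that the signs of the curvatures play no role. In Section 3 we show by analytic continuation that typical data reach this regime in $4d$ iterations. In Section 4 we show that most data stay in it, and we prove the main result, Theorem 4.3. Section 5 returns to problem (1.1).

### Definitions and General Results

Until Theorem 4.3, $\varphi$ is not quadratic. We take $z_*=0$ and $\varphi(0)=0$. We extend $\varphi$ holomorphically and allow complex points and complex symmetric matrices. The symbol $|\cdot|$ denotes the Euclidean norm or its induced matrix norm. Put

$$\langle a,b\rangle=a^TAb,\qquad a^*=a^TA .$$

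This form is bilinear, with no complex conjugation. Write

$$G(z)=A^{-1}\nabla\varphi(z)=z+R(z),\qquad R(z)=T(z)+O(|z|^{q+2}),\qquad T=A^{-1}\nabla h .$$

Euler's identity gives $\langle z,T(z)\rangle=(q+2)h(z)$. The error matrix $M=A^{-1}B-I$ satisfies $\langle a,Mb\rangle=\langle Ma,b\rangle$.

Let $\ell(u)$ be the first coordinate of $u$. We write the search direction as $p=-\varepsilon u$ with $\ell(u)=1$. Then (1.2.a) reads

$$G(z)=\varepsilon(I+M)u. \tag{1.4}$$

Set $(\chi,d')=(q/(q+2),\,d)$ under Rule P, and $(\chi,d')=(0,\,d-1)$ under Rule E. For a list $V=(v_1,\dots,v_d)$ of vectors with $\ell(v_i)=1$, define

$$\sigma_i=\langle v_i,v_i\rangle,\qquad c_{ij}=\langle v_i,T(v_j)\rangle,\qquad c_{1,d+1}=\chi c_{11},\qquad SV=(v_2,\dots,v_d,v_1).$$

Define a linear map $\Gamma(V)$ of $\mathbb C^{d'}$ by

$$(\Gamma(V)\zeta)_{j-1}=c_{1j}\zeta_1-c_{11}\zeta_j,\qquad 2\le j\le d'+1,\quad \zeta_{d'+1}=0. \tag{1.5}$$

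Its determinant is $\pm c_{1,d'+1}c_{11}^{d'-1}$. The map

$$F(V,\zeta)=(SV,\Gamma(V)\zeta)$$

will describe the iteration to leading order.

**Definition 1.1:** The list $V$ is a *frame* if $\langle v_i,v_j\rangle=0$ for $i\ne j$ and every $\sigma_i\neq0$. A frame is *admissible* if $\Gamma(S^jV)$ is nonsingular for every $j$.

At a frame, moving $v_i$ in the direction $v_j-v_i$ changes $\langle v_i,v_j\rangle$ and no other off-diagonal product. So the defining equations have independent differentials, and the frames form a manifold $\mathcal F$.

**Lemma 1.2:** An admissible complex frame exists.

**Proof:** The orthonormal bases for $\langle\cdot,\cdot\rangle$ with a given determinant form a connected manifold, a copy of $SO(d,\mathbb C)$. Consider on it the functions $\ell(v_i)$, $h(v_i)$ and, under Rule E, $\langle v_i,T(v_{i-1})\rangle$, where $v_0=v_d$. It suffices to show that none vanishes identically. We can then take a basis where all are nonzero and rescale its vectors.

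A nonzero homogeneous polynomial cannot vanish on the quadric $\langle u,u\rangle=1$. This settles $\ell$ and $h$. If the third function vanished identically, the derivative of $h$ along the quadric would be zero. The quadric is connected, so $h$ would be a nonzero constant $c$ on it. The quadric is also symmetric about $0$, so $q$ would be even and $h=c\langle z,z\rangle^{(q+2)/2}$. This contradicts A3.

Q.E.D.

## 2. PROPERTIES OF THE ITERATION

Fix an admissible frame $V^0$. Let $\mathcal N$ be the set of lists within distance $\varrho$ of one of the shifts $S^jV^0$. We take $\varrho$ so small that $V^{-1}$, $1/\sigma_i$ and $\Gamma(V)^{-1}$ are bounded on $\mathcal N$. In particular, a vector is bounded by a constant times its largest product with the $v_i$. Constants in this section depend only on $\varphi$ and $\mathcal N$. We omit absolute values inside $O(\cdot)$.

**Definition 2.1:** A *state* consists of a pair $(z,M)$, vectors $v_2,\dots,v_d$ with $\ell(v_j)=1$, and nonzero scalars $\nu_1,\dots,\nu_d$. We require that (1.4) determine $u$ and $\varepsilon\ne0$. Put $v_1=u$, $\nu_{d+1}=\varepsilon^q$, and

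$$r=\max\Big\{|z|,\ |\nu_1|,\ \max_{j\le d}\Big|\frac{\nu_{j+1}}{\nu_j}\Big|\Big\},\qquad \omega=\max_{i\ne j}|\langle v_i,v_j\rangle|,$$

$$e_j=\max_{i\le j}\Big|\frac{\langle v_i,Mv_j\rangle}{\nu_j}-c_{ij}\Big|,\qquad w_j=\frac{\nu_1\langle v_1,v_j\rangle}{\nu_j\sigma_1}\qquad(1\le j\le d).$$

The *defect* $\delta$ is the largest of $r,\omega,e_1,\dots,e_d$ and, under Rule E, $|w_d|$. Put $w=(w_1,\dots,w_{d'})$, and note that $w_1=1$. The *pivot* is $D=(\Gamma(V)w)_1$.

The *successor* of the state consists of the pair $(z_+,M_+)$ produced by (1.2), the vectors $v_3,\dots,v_d,v_1$, and the scalars $\nu_2,\dots,\nu_{d+1}$.

After $k\ge d$ iterations, the state therefore records the previous $d-1$ directions and the numbers $\varepsilon_{k-d}^q,\dots,\varepsilon_{k}^q$. It no longer depends on the initial choice of the $v_j$ and $\nu_j$.

If $V\in\mathcal N$ and $\delta\le1$, then $\langle v_i,Mv_j\rangle=O(\nu_{\max(i,j)})$. Hence $M=O(\nu_1)=O(r)$.

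**Lemma 2.2:** Let $V\in\mathcal N$ and let $\delta$ be small enough. Put $\nu=\nu_{d+1}$, $P=I-uu^*/\sigma_1$ and $b=PMu$. Then the iteration is defined, and

$$G(z_+)=\varepsilon\,(b+O(\nu)),\qquad \langle G(z_+),u\rangle=\varepsilon\nu\,(\chi c_{11}+O(r)), \tag{2.1}$$
$$M_+u=\nu\,(T(u)+O(r)), \tag{2.2}$$
$$M_+=PMP-\theta\,\frac{bb^*}{\langle u,u+Mu\rangle}+O(\nu). \tag{2.3}$$

**Proof:** By (1.4), $\varepsilon=O(r)$ and $z=\varepsilon(u+O(r))$.

Under Rule E, we have $\langle G(z-\alpha\varepsilon u),u\rangle/\varepsilon=(1-\alpha)\sigma_1+O(r)$ for $|\alpha|\le2$. By Rouché's theorem this function has exactly one zero in that disc. The zero is simple, equals $1+O(r)$, and is real for real data.

Under Rule P, we have $z+p=O(r\varepsilon)$. Euler's identity gives

$$\varphi(z+p)-\varphi(z)-\nabla\varphi(z)^Tp=\tfrac12\varepsilon^2\sigma_1+\varepsilon^2\nu\,\big((q+1)h(u)+O(r)\big).$$

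Hence

$$\langle G(z),u\rangle=\alpha\varepsilon\,\big(\sigma_1+2(q+1)\nu h(u)+O(r\nu)\big), \tag{2.4}$$

and again $\alpha=1+O(r)$.

In both cases $z_+=O(r\varepsilon)$. Therefore

$$G(z_+)-G(z)=-\alpha\varepsilon(u+\eta),\qquad \eta=\frac{R(z)-R(z_+)}{\alpha\varepsilon}=\nu\,(T(u)+O(r)). \tag{2.5}$$

Under Rule P, (2.4) and (2.5) give $\langle G(z_+),u\rangle=\varepsilon\nu(qh(u)+O(r))$, and $qh(u)=\chi c_{11}$. Under Rule E this product is zero. Also $PG(z_+)=\varepsilon(b+O(\nu))$ by (1.4) and (2.5). This proves (2.1).

The update is unchanged when $s$ and $y$ are scaled together, so we may take $s=u$ and $y=A(u+\eta)$. The secant equation then says $M_+u=\eta$, which is (2.2). For $\eta=0$, substitution in (1.2.d) gives (2.3) with no remainder. The denominators are bounded away from zero, so $\eta$ changes the result by $O(\nu)$.

Q.E.D.

The next theorem shows that the iteration follows $F$ as long as the pivot is not too small.

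**Theorem 2.3:** There is $c_0>0$ with the following property. Suppose that

$$V\in\mathcal N,\qquad |w|\le W,\qquad |D|\ge1/W,\qquad W^2\delta\le c_0. \tag{2.6}$$

Then the successor exists and depends holomorphically on the state. Its defect is $O(W^2\delta)$, and

$$\varepsilon_+=\varepsilon\nu_2\,\frac{D}{\sigma_2}\,\big(1+O(W^2\delta)\big), \tag{2.7}$$
$$V^+=SV+O(W^2\delta),\qquad D\,w^+=\Gamma(V)w+O(W^3\delta). \tag{2.8}$$

**Proof:** Note that $W\ge1$. Write $v_{d+1}=v_1$ and $D_j=(\Gamma(V)w)_{j-1}$ for $2\le j\le d'+1$. Under Rule E put $D_{d+1}=0$. Then $D_j=O(W)$, and $D_{d+1}=\chi c_{11}$ under both rules.

For $2\le j\le d$ we have $Pv_j=v_j-(w_j\nu_j/\nu_1)v_1$. Hence

$$\langle b,v_j\rangle=\langle v_1,Mv_j\rangle-\frac{w_j\nu_j}{\nu_1}\langle v_1,Mv_1\rangle=\nu_j\,(D_j+O(W\delta)). \tag{2.9}$$

Since $\langle b,v_1\rangle=0$, this gives $b=O(W\nu_2)$. For $2\le i\le j\le d$, (2.3) gives

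$$\langle v_i,M_+v_j\rangle-\langle v_i,Mv_j\rangle=O\big(W^2\nu_i\nu_j/\nu_1\big)+O(\nu_{d+1})=O(W^2r\nu_j). \tag{2.10}$$

With (2.2) we obtain

$$M_+v_j=O(\nu_j)\quad(2\le j\le d+1),\qquad M_+=O(\nu_2). \tag{2.11}$$

Let $\bar p=(I+M_+)^{-1}G(z_+)$. Then $\bar p=O(W\varepsilon\nu_2)$ and $\langle\bar p,v_j\rangle=\langle G(z_+),v_j\rangle-\langle\bar p,M_+v_j\rangle$. By (2.1), (2.9) and (2.11),

$$\langle\bar p,v_j\rangle=\varepsilon\nu_j\,(D_j+O(W\delta)),\qquad 2\le j\le d+1. \tag{2.12}$$

For $j=d+1$ the error term is in fact $O(Wr)$.

Put $\tilde D=\langle\bar p,v_2\rangle/(\varepsilon\nu_2)=D(1+O(W^2\delta))$. The vector $\sigma_2\bar p/(\varepsilon\nu_2\tilde D)-v_2$ has product zero with $v_2$. Its products with the other $v_j$ are $O(W^2r+\omega)$. So the vector itself is $O(W^2r+\omega)$. Since $\bar p=\varepsilon_+u_+$ with $\ell(u_+)=1$, applying $\ell$ gives (2.7) and

$$u_+=v_2+O(W^2r+\omega),\qquad \langle u_+,v_j\rangle=O(W^2r)\quad(3\le j\le d+1). \tag{2.13}$$

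The new list is $V^+=(u_+,v_3,\dots,v_{d+1})$, which proves the first part of (2.8). For $3\le j\le d+1$,

$$w^+_{j-1}=\frac{\nu_2\langle\bar p,v_j\rangle}{\nu_j\,\varepsilon_+\langle u_+,u_+\rangle}.$$

Substituting (2.7) and (2.12) gives the second part of (2.8). Under Rule E it also gives $w_d^+=O(W^2r)$.

By (2.11), replacing $v_2$ with $u_+$ changes $\langle v_i,M_+v_j\rangle$, for $2\le i\le j\le d$, by $O(|u_+-v_2|\,\nu_j)$. It changes $c_{ij}$ by $O(|u_+-v_2|)$. So (2.10), (2.13) and (2.2) yield

$$e^+_{j-1}\le e_j+O(W^2r+\omega)\quad(2\le j\le d),\qquad e_d^+=O(r). \tag{2.14}$$

Finally, the quantities in $r^+$ that are not inherited satisfy

$$|z_+|=O(Wr^3),\qquad|\nu_2|\le r^2,\qquad|\varepsilon_+/\varepsilon|^q=O(Wr^2). \tag{2.15}$$

The bound on the defect follows.

Q.E.D.

**Corollary 2.4:** Suppose that (2.6) holds along a run of consecutive states, with constants at most $W$. Then $r_k$ is nonincreasing along the run, and

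$$r_{k+d}\le CWr_k^2,\qquad \delta_{k+2d}\le CW^2r_k. \tag{2.16}$$

**Proof:** Each step drops the oldest of the $d$ ratios in $r$. So (2.15) gives monotonicity and the first bound. After $d$ steps every vector in the list has been replaced, and (2.13) gives $\omega=O(W^2r_k)$ from then on. Under Rule E the same bound holds for $w_d$. After $d$ more steps, (2.14) bounds each $e_j$ by a sum of at most $d$ terms of that size.

Q.E.D.

## 3. THE FIRST ITERATIONS

Let $\mathcal D$ be the complex vector space of pairs $a=(\xi,B_0)$ with $B_0$ symmetric. We start (1.2) from $z_0=t\xi$ and $B_0$, and let $t\to0$.

Call a subset of $\mathcal D$ *large* if it is obtained from $\mathcal D$ by removing, finitely many times in succession, the zero set of a holomorphic function that is not identically zero. A large set is open, connected and dense, and it contains almost every real point.

**Theorem 3.1:** There is a large set $\mathcal G$ and a holomorphic submersion $\pi:\mathcal G\to\mathcal F\times\{w\in\mathbb C^{d'}:w_1=1\}$, whose frame component is admissible, with the following property. Locally uniformly in $a\in\mathcal G$, for small $t\ne0$, the first $4d$ iterations are defined and holomorphic in $a$. The state they produce satisfies

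$$\delta=O(t),\qquad (V,w)=\pi(a)+O(t). \tag{3.1}$$

**Proof:** We first prove (3.1) on a small open set of data, and then continue analytically.

*Step 1: an open set.* Take an admissible frame $V^0$ from Lemma 1.2. The maps $\Gamma$ are invertible, so the first coordinate of the vector part of $F^k(V^0,\zeta)$ is a nonzero linear form in $\zeta$. Choose $w^0$ with $w^0_1=1$ at which these forms are nonzero for $k\le4d$. Let $\bar F$ be $F$ followed by scaling that coordinate to one. Then $\bar F^{4d}$ is biholomorphic on a small neighborhood $\mathcal B$ of $(V^0,w^0)$ in $\mathcal F\times\{w_1=1\}$.

Let $(U,\hat w)\in\mathcal B$ and let $\mu>0$ be small. Put $\nu_j=\mu^j$ for $j\le d$, and $v_j=U_j$ for $j\ge2$. Let $v_1$ be the multiple of

$$U_1+\sum_{j=2}^{d'}\hat w_j\,\mu^{j-1}\frac{\langle U_1,U_1\rangle}{\langle U_j,U_j\rangle}\,U_j$$

with $\ell(v_1)=1$. Define $M_0$ by $\langle v_i,M_0v_j\rangle=\langle v_j,M_0v_i\rangle=\nu_jc_{ij}$ for $i\le j$. This gives data

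$$a_\mu(U,\hat w)=\big((I+M_0)v_1,\ A(I+M_0)\big)$$

that depend holomorphically on $(U,\hat w)$.

For small complex $t\neq0$ we have $\varepsilon_0=t(1+O(t))$ and $u_0=v_1+O(t)$. So, once $t$ is small relative to $\mu$, the initial state has defect $O(\mu)$ and $(V,w)=(U,\hat w)+O(\mu)$. By continuity the same holds for all data close enough to $a_\mu(U,\hat w)$, with the same $\nu_1,\dots,\nu_d$ and $v_2,\dots,v_d$. Let $\mathcal O$ be the union of these open neighborhoods.

For small $\mu$, Theorem 2.3 applies $4d$ times with a $W$ independent of $\mu$ and $t$. It gives

$$(V,w)_{4d}=\bar F^{4d}(U,\hat w)+O(\mu). \tag{3.2}$$

By (2.7), every $\varepsilon_k$ is $O(t)$. For $k\ge d-1$ we have $\nu_2=\varepsilon_{k-d+1}^q$, so $\varepsilon_{k+1}/\varepsilon_k=O(t)$. Hence $r_{2d}=O(t)$, and (2.16) gives $\delta_{4d}=O(t)$.

The map $(V,w)_{4d}$ is bounded and holomorphic in $(a,t)$ for $t\ne0$. It therefore extends holomorphically to $t=0$. Call its value there $\pi(a)$. By (3.2) and Cauchy's estimates, the derivative of $\pi\circ a_\mu$ at $(V^0,w^0)$ is invertible when $\mu$ is small. Fix such a $\mu$. Then (3.1) holds on $\mathcal O$, and $\pi$ is a submersion on a nonempty open subset of $\mathcal O$.

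*Step 2: continuation.* Let $\mathcal M$ be the set of germs $t^j\Phi(a,t)$, where $j$ is an integer and $\Phi$ is holomorphic near $\mathcal G\times\{0\}$ for some large set $\mathcal G$. For a nonzero germ we may assume $\Phi(\cdot,0)\not\equiv0$, and we call $j$ its order. After the zeros of $\Phi(\cdot,0)$ are removed, the reciprocal also lies in $\mathcal M$. So $\mathcal M$ is a field. The identity theorem gives the following principle:

$$\text{if a member of }\mathcal M\text{ is }O(t^i)\text{ on }\mathcal O\cap\mathcal G,\text{ then it is zero or has order at least }i. \tag{3.3}$$

We claim that for $k\le4d$ the entries of $z_k,M_k,u_k$ and $\varepsilon_k$ lie in $\mathcal M$. We argue by induction on $k$. Every point at which $\varphi$ or $G$ is evaluated is $O(t)$ on $\mathcal O$. By (3.3) it vanishes at $t=0$, so the resulting values lie in $\mathcal M$. Every divisor in the iteration, including $\det B_k$ and $\varepsilon_k$, is nonzero on $\mathcal O$. It is therefore invertible in $\mathcal M$. This proves the claim under Rule P.

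Under Rule E we must also treat $\alpha_k$. By (3.3), $z_k/\varepsilon_k$, $u_k$ and $1/\langle u_k,u_k\rangle$ are holomorphic at $t=0$. So is the function

$$\langle G(z_k-\alpha\varepsilon_ku_k),u_k\rangle/\varepsilon_k .$$

At $t=0$ it is affine in $\alpha$, with nonzero slope. The implicit function theorem gives a root in $\mathcal M$. For small $t$ this is the only root in any fixed large disc, so it is the root of least modulus. The claim follows.

All the quantities whose moduli define $\delta_{4d}$ now lie in $\mathcal M$ and are $O(t)$ on $\mathcal O$. The entries of $(V,w)_{4d}$ lie in $\mathcal M$ and are bounded on $\mathcal O$. By (3.3), relation (3.1) holds on a large set, with $\pi$ holomorphic.

At $t=0$, the functions $\sigma_i$, $\det\Gamma(S^jV)$ and a suitable minor of the derivative of $\pi$ are not identically zero, by Step 1. Removing their zeros gives $\mathcal G$.

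Q.E.D.

## 4. CONVERGENCE PROPERTIES

**Definition 4.1:** A real pair $(z_0,B_0)$ is *good* if (1.2) is defined for all $k$ and the following hold.

(i) $z_k\ne z_*$, $z_k\to z_*$, and $\log|z_{k+1}-z_*|\,/\log|z_k-z_*|\to\tau$.

(ii) $|B_k-A|=O(|z_{k-d}-z_*|^q)$.

(iii) For large $k$, the number of negative values among $d$ consecutive products $y_k^Ts_k$ equals the number of negative eigenvalues of $A$.

Property (i) says that the Q-order is exactly $\tau$. In particular, the convergence is 1-step Q-superlinear.

The one remaining danger is a small pivot, which can occur at any iteration. The errors in (2.8) decrease doubly exponentially, while $F$ distorts distances much more slowly. This lets us bound the measure of the data that ever meet a small pivot.

**Theorem 4.2:** Every real point of $\mathcal G$ has a real neighborhood $\mathcal U$ and constants $C,\kappa>0$ such that, for small $t>0$,

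$$\operatorname{meas}\{(\xi,B_0)\in\mathcal U:(t\xi,B_0)\text{ is not good}\}\le Ct^\kappa .$$

**Proof:** Renumber the states so that the state of Theorem 3.1 has index $0$. Let $V^0$ be the frame that $\pi$ assigns to the given point. It is real and admissible, and we use it to define $\mathcal N$.

Adjoin to the data a scalar $\Pi_0$ near $1$, which does not affect the iteration. Now write $a=(\xi,B_0,\Pi_0)\in\mathbb C^N$. By Fubini's theorem it is enough to prove the estimate in these variables. With $D^{(k)}$ and $w^{(k)}$ taken from state $k$, define

$$\zeta_k=\Pi_kw^{(k)},\qquad \Pi_{k+1}=\Pi_kD^{(k)}=(\Gamma(V_k)\zeta_k)_1 .$$

At $t=0$ the map $a\mapsto(V_0,\zeta_0)$ is a submersion into $\mathcal F\times\mathbb C^{d'}$. Choose real linear functions $Y(a)$ that complete it to a local biholomorphism. Put $X_k=(V_k,\zeta_k,Y)$, and let $F$ leave $Y$ unchanged.

Let $\Omega_0$ be a small open complex ball of radius $2\rho_0$ about the given point, taken with $\Pi_0=1$. Let $\Omega_0'$ be the real part of the concentric ball of radius $\rho_0$. For small $t$, on $\Omega_0$ we have $|V_0-V^0|\le\varrho/2$ and $|\Pi_0|\ge1/2$, and the defect is at most $\Delta=Ct$. By Cauchy's estimates, there is $\Lambda_0\ge1$ independent of $t$ with

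$$|X_0(a)-X_0(a')|\ge|a-a'|/\Lambda_0\qquad(a,a'\in\Omega_0').$$

Choose $L\ge2+\sup_{\mathcal N}|\Gamma|+\sup|\zeta_0|$, independent of $t$, and put $L_k=L^{k+1}$. On $\mathcal N$, the map $\Gamma$ is Lipschitz and $\Gamma^{-1}$ is bounded. After enlarging $L$, we therefore have

$$|F(X)-F(X')|\ge|X-X'|/L_{k+1}\quad\text{if } V,V'\in\mathcal N,\ \ |\zeta|,|\zeta'|\le L_k. \tag{4.1}$$

Let $\gamma=\Delta^\kappa$, and take $t$ so small that $\gamma\le1/2$. Define

$$\Lambda_{k+1}=2L_{k+1}\Lambda_k,\qquad \gamma_k=\frac{\gamma\,2^{-k}}{(L_k\Lambda_k)^{N}},\qquad W_k=\frac{2L_k}{\gamma_{k+1}},$$
$$\rho_{k+1}=\frac{\rho_k\gamma_{k+1}}{4L_{k+1}},\qquad \Delta_k=\Delta^{2^{k/d-4}}.$$

Call a sequence *tame* if it is at most $\gamma^{-C(k+1)^3}$, with $C$ independent of $t$ and $\kappa$. The sequences $L_k,\Lambda_k,1/\gamma_k,W_k$ and $1/\rho_k$ are tame, and so are their products and shifts. We use only finitely many tame sequences. We can thus fix $\kappa$ so small that

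$$(\text{tame sequence})_k\cdot\Delta_k\le\Delta_k^{1/2}\qquad\text{for all }k. \tag{4.2}$$

Also $\sum_k\Delta_k^{1/2}\to0$ as $t\to0$. Define successively

$$\Omega_{k+1}=\{a\in\Omega_k:|\Pi_{k+1}|>\gamma_{k+1}/2\},\qquad \Omega'_{k+1}=\{a\in\Omega'_k:|\Pi_{k+1}|\ge\gamma_{k+1}\}.$$

*Step 1: the iteration continues on $\Omega_k$.* We prove by induction that state $k$ is defined and holomorphic on $\Omega_k$, with

$$\delta_k\le\Delta_k,\qquad V_k\in\mathcal N,\qquad|\zeta_k|\le L_k. \tag{4.3}$$

Assume this up to index $k$. On $\Omega_{k+1}$ we have $|w^{(k)}|\le2L_k/\gamma_k\le W_k$ and $|D^{(k)}|=|\Pi_{k+1}/\Pi_k|\ge1/W_k$. By (4.2), $W_k^2\Delta_k\le c_0$ for small $t$. So Theorem 2.3 applies, and

$$E_k:=X_{k+1}-F(X_k)\quad\text{satisfies}\quad|E_k|\le CL_kW_k^3\Delta_k\quad\text{on }\Omega_{k+1}. \tag{4.4}$$

The sum of these bounds tends to zero with $t$. Hence $V_{k+1}\in\mathcal N$ and $|\zeta_{k+1}|\le L_{k+1}$.

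It remains to bound the defect. At the indices reached so far, (2.16) gives

$$r_{(j+1)d}\le\Delta^{-C\kappa(j+1)^3}\,r_{jd}^2 .$$

Since $\sum_j2^{-j}(j+1)^3<\infty$, we get $r_{jd}\le\Delta^{(3/4)2^j}$ when $\kappa$ is small. For $2d\le i\le k+1$, the second bound in (2.16) gives

$$\delta_i\le CW_i^2\,r_{i-2d}\le CW_i^2\,\Delta^{(3/4)2^{i/d-3}}=CW_i^2\Delta_i^{3/2}\le\Delta_i .$$

For $i<2d$ we use $\delta_i\le(CW_i^2)^{2d}\Delta\le\Delta_i$. This proves (4.3).

*Step 2: distinct data stay apart.* We claim that if $a\in\Omega'_k$, then the open complex ball of radius $\rho_k$ about $a$ lies in $\Omega_k$. This is true for $k=0$. If it is true for $k$, then $\Pi_{k+1}$ is holomorphic and bounded by $L_{k+1}$ on that ball. By the Schwarz lemma, it differs from $\Pi_{k+1}(a)$ by less than $\gamma_{k+1}/2$ on the ball of radius $\rho_{k+1}$. This proves the claim for $k+1$.

Now let $a,a'\in\Omega'_{k+1}$. Then

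$$|E_k(a)-E_k(a')|\le\frac{2\sup|E_k|}{\rho_{k+1}}\,|a-a'|\le\frac{|a-a'|}{\Lambda_{k+1}} .$$

The first inequality is the Schwarz lemma if $|a-a'|<\rho_{k+1}$, and is trivial otherwise. The second follows from (4.2) and (4.4). With (4.1), induction gives, for $a,a'\in\Omega'_k$,

$$|X_k(a)-X_k(a')|\ge\frac{|a-a'|}{\Lambda_k},\qquad |F(X_k(a))-F(X_k(a'))|\ge\frac{2|a-a'|}{\Lambda_{k+1}}. \tag{4.5}$$

*Step 3: few data are discarded.* Let $a\in\Omega'_k\setminus\Omega'_{k+1}$, and consider the real point $F(X_k(a))$. Its list $SV_k$ is within $O(\Delta_k)$, hence within $\gamma_{k+1}$, of a fixed compact part of the manifold of real frames. Its vector part has norm at most $L_{k+1}$ and first coordinate less than $\gamma_{k+1}$ in modulus. Its part $Y$ is bounded.

These points thus lie within $O(\gamma_{k+1})$ of a set of dimension $N-1$. They can be covered by $CL_{k+1}^N\gamma_{k+1}^{1-N}$ balls of radius $C\gamma_{k+1}$. By (4.5), the preimage in $\Omega_k'$ of each ball has diameter at most $C\Lambda_{k+1}\gamma_{k+1}$. Therefore

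$$\operatorname{meas}(\Omega'_k\setminus\Omega'_{k+1})\le C(L_{k+1}\Lambda_{k+1})^N\gamma_{k+1}\le C\gamma\,2^{-k}.$$

The total measure discarded is $O(\gamma)=O(t^\kappa)$.

*Step 4: the remaining data are good.* Fix $t$ and $a\in\bigcap_k\Omega'_k$. By (4.3), $z_k\to0$, $z_k=\varepsilon_k(u_k+o(1))$ and $M_k=O(\varepsilon_{k-d}^q)$. So $|z_k|$ is comparable to $|\varepsilon_k|$, and (ii) holds.

By (4.4), $S^{-k}V_k$ converges to a real frame. By (2.5), $y_k^Ts_k$ eventually has the sign of $\langle u_k,u_k\rangle$. Sylvester's law of inertia gives (iii).

Put $\beta_k=-\log|\varepsilon_k|$. Since $1/W_k\le|D^{(k)}|\le CW_k$, relation (2.7) gives

$$\beta_{k+1}=\beta_k+q\beta_{k-d+1}+O(k^3). \tag{4.6}$$

The root $\tau$ of (1.3) is simple. The other roots have smaller modulus, by the triangle inequality applied to $1=x^{-1}+qx^{-d}$. So $\beta_k/\tau^k$ converges.

To see that the limit is positive, note that (4.3) gives $\beta_k\ge c\,2^{k/d}$ for large $k$, with $c>0$. Thus the right side of (4.6) equals $(\beta_k+q\beta_{k-d+1})(1+\vartheta_k)$ with $\sum|\vartheta_k|<\infty$. Up to the factor $1+\vartheta_k$, the number $\beta_{k+1}/\tau^{k+1}$ is then a convex combination of two earlier such numbers. It therefore stays bounded away from zero. Hence $\beta_{k+1}/\beta_k\to\tau$, which proves (i).

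Q.E.D.

We can now state the main result.

**Theorem 4.3:** Assume A1 and A2. Use (1.2) with a fixed $\theta\in[0,1]$ and with Rule P or Rule E.

(a) Suppose that $\varphi$ is not quadratic, and under Rule E assume A3. Then for almost every real symmetric $B_0$,

$$\lim_{\rho\to0}\ \frac{\operatorname{meas}\{z_0:|z_0-z_*|\le\rho,\ (z_0,B_0)\text{ is good}\}}{\operatorname{meas}\{z_0:|z_0-z_*|\le\rho\}}=1 .$$

(b) If $\varphi$ is quadratic, then $z_d=z_*$ for almost every $(z_0,B_0)$.

**Proof:** (a) Countably many of the neighborhoods in Theorem 4.2 cover almost all real data. Take $t=2^{-j}$ and apply the Borel–Cantelli lemma in each of them. For almost every $(\xi,B_0)$, the pair $(2^{-j}\xi,B_0)$ is good for all large $j$.

By Fubini's theorem, for almost every $B_0$ this holds for almost every $\xi$ in the unit ball. The good pairs form a Borel set, so dominated convergence gives the limit along $\rho=2^{-j}$. Between consecutive dyadic radii, the fraction of points that are not good is at most $2^d$ times its value at the larger radius. The full limit follows.

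(b) Both rules now give the exact step, and the iteration is rational in the data. A complex linear change of variables makes $A=I$. For real positive definite $B_0$, the method then produces the conjugate gradient iterates with preconditioner $B_0$ [12, Section 6.3].

Suppose also that $B_0$ has distinct eigenvalues and that $z_0$ has a nonzero component along each eigenvector. Then exactly $d$ steps are taken, no divisor vanishes, and $z_d=z_*$. These data form a real open set. So the divisors are nonzero rational functions, and $z_d=z_*$ is a rational identity. Changing variables back proves (b).

Q.E.D.

Density one cannot be replaced by a full neighborhood. Let $A$ be indefinite and $B_0$ nonsingular. The denominator in Rule P at $k=0$ is $p_0^TAp_0+o(|p_0|^2)$. It takes both signs on every small sphere about $z_*$, so it vanishes somewhere on that sphere.

## 5. APPLICATION TO CONSTRAINED OPTIMIZATION

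We apply (1.2) directly to $\varphi=l$, with $z=(x,\lambda)$ and $d=n+m$. Under Rule P, an iteration needs two values of $l$ and one evaluation of $(\nabla f+\nabla g\,\lambda,\ g)$. It needs no projection, penalty constant or test on $y_k^Ts_k$. The constraint Jacobian enters only through the product $\nabla g\,\lambda$.

**Theorem 5.1:** Let $1\le m\le n$, let $f$ and $g$ be real analytic near $x_*$, and let $z_*=(x_*,\lambda_*)$ be a critical point of $l$. Suppose that $\nabla g(x_*)$ has full rank and that $\nabla_x^2l(z_*)$ is nondegenerate as a quadratic form on the null space of $\nabla g(x_*)^T$. Use either step rule.

Then for almost every symmetric $B_0$ there is a set of starting points, of density one at $z_*$, from which the following holds. If $l$ is quadratic, the method reaches $z_*$ in $n+m$ steps. Otherwise $B_k\to\nabla^2l(z_*)$, and each of the sequences $\{(x_k,\lambda_k)\}$ and $\{x_k\}$ converges with Q-order $\tau>1$.

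**Proof:** The hypotheses make

$$A=\begin{pmatrix}\nabla_x^2l(z_*)&\nabla g(x_*)\\ \nabla g(x_*)^T&0\end{pmatrix}$$

nonsingular. The quadratic case is Theorem 4.3(b).

Otherwise, $h$ has degree at most one in the multiplier variables, because $l$ is affine in $\lambda$. The $j$-th power of $z^TAz$ has degree exactly $j$ in those variables. Since $h$ has total degree at least three, A3 holds. Theorem 4.3(a) now gives the statements about $z_k$ and $B_k$.

For the data retained in the proof of Theorem 4.2, $z_k-z_*=\varepsilon_k(u_k+o(1))$, where $u_k$ is bounded and $\langle u_k,u_k\rangle$ is bounded away from zero. The lower right block of $A$ is zero, so the $x$-part of $u_k$ is also bounded away from zero. Thus $|x_k-x_*|$ is comparable to $|z_k-z_*|$, and $\{x_k\}$ has the same Q-order. The density argument of Theorem 4.3 applies unchanged with this property added to Definition 4.1.

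Q.E.D.

Under the second order sufficiency conditions, $A$ has exactly $m$ negative eigenvalues. On the nonterminating runs above, eventually $m$ of every $n+m$ updates have $y_k^Ts_k<0$. A conventional safeguard would skip or alter these updates, yet they are the ones that supply the negative curvature in the limit of $B_k$.

## 6. CONCLUSIONS

For analytic functions and typical initial data, the DFP and BFGS formulas with Rule P converge superlinearly near every nondegenerate critical point, in every dimension $d\ge2$. In the nonquadratic case the order is the root of (1.3), whatever the inertia of the Hessian. With exact searches the same is true under A3, which every nonquadratic Lagrangian in Theorem 5.1 satisfies.

The result has limits. It is local, it excludes a null set of initial matrices and a set of starting points of density zero, and it gives no explicit radius. The proof uses analyticity, and it uses the accuracy of the step length in (2.1). It therefore says nothing about unit steps, including the multiplier method whose numerical behavior is reported in [5]. Finally, the iteration does not distinguish minimizers from other critical points, so a practical method for (1.1) would still need a merit function or a similar device. We have made no numerical tests.
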